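# Forward-backward steps can slow down Broyden's method: lower bounds on the superlinear rate of ZeroFPR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ZeroFPR algorithm of Themelis, Stella and Patrinos alternates forward-backward and quasi-Newton steps. With Broyden directions it converges superlinearly to sufficiently regular strong local minima. Broyden's method alone terminates finitely on linear systems and has R-order greater than one on smooth nonsingular ones. We show that ZeroFPR inherits neither property. Its error after $k$ iterations is at most $(o(1)/\sqrt k)^k$, and this is nearly sharp problem by problem. Suppose that the Jacobian of the forward-backward operator at the minimum has two distinct nonzero eigenvalues and rank $m\ge4$. Then some initial data, arbitrarily close to the minimum and to the exact Jacobian, give errors at least $k^{-(1/2+1/(m-3)+o(1))k}$. This includes every strongly convex quadratic in at least four variables with nonscalar Hessian. With the identity as initial matrix, the same rates occur for suitable smooth functions with condition number arbitrarily close to one. On some planar quadratics the R-order is one from every starting point off two lines.

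## 1. Introduction

We study the local speed of a method for the composite problem
$$\operatorname*{minimize}_{x\in\mathbb R^n}\ \varphi(x):=f(x)+g(x),\tag{1.1}$$
in the following setting, which is that of [14].

**Assumption I (Standing assumption).** The gradient of $f$ is $L_f$-Lipschitz, $g$ is proper, closed and prox-bounded with threshold $\gamma_g$, and $\varphi$ attains its minimum.

Themelis, Stella and Patrinos [14] introduced ZeroFPR for this problem. Each iteration takes a forward-backward step and then a quasi-Newton step on the fixed-point residual, with a linesearch on the forward-backward envelope. Their final convergence theorem [14, Thm. 5.11] states that Broyden directions give
$$q_k:=\frac{\|x^{k+1}-x^\star\|}{\|x^k-x^\star\|}\to0$$
when the iterates approach a sufficiently regular strong local minimum $x^\star$. It does not say how fast $q_k$ vanishes.

The theory of Broyden's method [2] suggests two answers. The least-change property gives square-summable quotients and errors of order $(C/\sqrt k)^k$ [3, 4, 9]. In Hilbert space the speed is tied to the singular values of the initial Jacobian error [6]. In $\mathbb R^n$, however, much more is true. Gay [5] proved termination in $2n$ steps on nonsingular linear systems, and $2n$-step quadratic local convergence when the Jacobian is Lipschitz; see also [12]. The error then decays doubly exponentially. This also covers the unit-step phase of the related algorithm PANOC [13] with Broyden updates. Since ZeroFPR only adds a descent step, one might expect it to be at least as fast.

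### Contributions

We show that the weaker bound is essentially the correct one for ZeroFPR.

- Consider any problem with the regularity used in [14] whose linearized forward-backward operator has rank $m$ and two distinct nonzero eigenvalues. It has runs of R-order one. For each integer $1\le j\le m/2-1$ it has a run with $q_k\sim ck^{-1/2-1/(2j)}$ (Theorem 4.2). The linesearch and the safeguard on the update never intervene.
- Consequently, no exponent below $2$ in $\sum q_k^2<\infty$, and no exponent above $1/2$ in $k^{-k/2}$, is valid in all dimensions. This holds even if constants may depend on the problem and on the run.
- The same rates occur with $H_0=I$ and $g=0$ for suitable $C^\infty$ functions with Hessian uniformly close to $I$ (Theorem 4.5).
- On an open set of planar quadratics, with $H_0=I$, the error is $e^{-\Theta(k^2)}$ from every starting point off two lines (Proposition 4.6).

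The runs in Theorems 4.2 and 4.5 start from specially chosen data, and we do not claim that they are typical.

To our knowledge these are the first lower bounds on the rate in [14, Thm. 5.11]. Related examples rule out a Q-order above one for BFGS with exact linesearch [10], and for a secant acceleration of DC iterations with non-Lipschitz Hessians [1]. They use specially constructed objectives, whereas Theorem 4.2 applies to a given objective and bounds the error at every large iteration. Building slow trajectories backward in time has been used for the Frank–Wolfe method [7]. The interpolation in Theorem 4.5 is a standard device, used for instance in [10].

### Organization of the paper

Section 2 recalls the algorithm and proves the upper bound. Section 3 constructs slow solutions of the linearized iteration, and Section 4 turns them into runs of ZeroFPR. Three technical proofs are deferred to the appendices.

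## 2. Preliminaries

### 2.1. Notation

Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. We write $a_k\sim b_k$ if $a_k/b_k\to1$. For $0<\gamma<\min\{1/L_f,\gamma_g\}$, the forward-backward operator, residual and envelope are
$$T_\gamma(x)=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x)),\qquad R_\gamma(x)=\tfrac1\gamma(x-T_\gamma(x)),$$
$$\varphi_\gamma(x)=\min_z\big\{f(x)+\langle\nabla f(x),z-x\rangle+\tfrac1{2\gamma}\|z-x\|^2+g(z)\big\}.$$

### 2.2. ZeroFPR with Broyden directions

Fix $\beta,\bar\vartheta\in(0,1)$ and $0<\sigma<\gamma(1-\gamma L_f)/2$. From $x^0$ and an invertible $H_0$, the algorithm computes
$$\bar x^k\in T_\gamma(x^k),\quad r^k=\tfrac1\gamma(x^k-\bar x^k),\quad \bar r^k\in R_\gamma(\bar x^k),\quad x^{k+1}=\bar x^k-\tau_kH_k\bar r^k.$$
Here $\tau_k$ is the largest element of $\{1,\beta,\beta^2,\dots\}$ such that
$$\varphi_\gamma(x^{k+1})\le\bar\Phi_k-\sigma\|r^k\|^2.\tag{2.1}$$
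About the reference value we only use $\bar\Phi_k\ge\varphi_\gamma(x^k)$ [14, Lem. 5.1]. Our results thus cover both the monotone and the nonmonotone linesearch.

With $s_k=x^{k+1}-\bar x^k$ and $y_k=r^{k+1}-\bar r^k$, the matrix $B_k=H_k^{-1}$ is updated by
$$B_{k+1}=B_k+\vartheta_k\frac{(y_k-B_ks_k)s_k^\top}{\|s_k\|^2}.$$
The factor $\vartheta_k$ is Powell's safeguard. It equals $1$ if $|\langle H_ky_k,s_k\rangle|\ge\bar\vartheta\|s_k\|^2$, and it always satisfies $|1-\vartheta_k|\le\bar\vartheta$.

**Assumption II (Regularity at the limit).** The point $x^\star$ is a local minimum of $\varphi$, the map $R_\gamma$ is single-valued near $x^\star$, and $R_\gamma(x^\star)=0$. There are a nonsingular matrix $J$ and a constant $L$ such that, near $x^\star$,
$$\|R_\gamma(x)-R_\gamma(x')-J(x-x')\|\le L\max\{\|x-x^\star\|,\|x'-x^\star\|\}\|x-x'\|.$$
The matrix $T:=I-\gamma J$ is diagonalizable over $\mathbb R$.

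The hypotheses of [14, Thm. 5.11], with $\gamma$ below the criticality threshold of $x^\star$, imply Assumption II; see [14, Thms. 4.7, 4.10, 4.11] and [8, Lem. 2.2]. There $T$ is the product of a positive semidefinite and a positive definite matrix, hence diagonalizable.

We put $m:=\operatorname{rank}T$. If $g=0$, then $T=I-\gamma\nabla^2f(x^\star)$ and $m=n$. For $\ell_1$ regularization with strict complementarity, $m$ is the size of the support of $x^\star$. From now on we translate so that $x^\star=0$.

**Definition 2.1 (Pure orbit).** A pure orbit is a sequence $(x^k,B_k)$, with $B_k$ invertible and $s_k\ne0$, such that
$$B_ks_k=-\bar r^k,\qquad B_{k+1}=B_k+r^{k+1}s_k^\top/\|s_k\|^2.\tag{2.2}$$

**Lemma 2.2 (Acceptance of pure steps).** *Let $\kappa_0=\gamma(1-\gamma L_f)/2-\sigma$. Suppose that a pure orbit satisfies, for all $k$,*
$$\varphi(\bar x^k)\ge\varphi(0),\qquad\|x^{k+1}\|^2\le\gamma\kappa_0\|r^k\|^2,\qquad\|H_kr^{k+1}\|\le(1-\bar\vartheta)\|s_k\|.$$
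*Then it is a run of ZeroFPR with $\tau_k=\vartheta_k=1$ for all $k$.*

*Proof.* Taking $z=0$ in the definition of the envelope gives $\varphi_\gamma(x)\le\varphi(0)+\|x\|^2/\gamma$. By [14, Prop. 4.3], $\varphi_\gamma(x^k)-\sigma\|r^k\|^2\ge\varphi(\bar x^k)+\kappa_0\|r^k\|^2$. Hence (2.1) holds with $\tau_k=1$. Finally $H_ky_k=s_k+H_kr^{k+1}$, so $\langle H_ky_k,s_k\rangle\ge\bar\vartheta\|s_k\|^2$. ∎

We will need (2.2) in scaled variables. Put
$$F_k:=J^{-1}B_k-I,\qquad N(x):=J^{-1}R_\gamma(x)-x=O(\|x\|^2),$$
and write $x^k=\rho_ku_k$, $\rho_{k+1}=\alpha_k\rho_k$ and $s_k=\rho_kw_k$ with nonzero scalars $\rho_k$. Given the second equation of (2.2), the first is equivalent to $B_{k+1}s_k=y_k$. Thus (2.2) becomes
$$\begin{aligned}w_k&=\alpha_ku_{k+1}-Tu_k+n_k^1,\\ F_{k+1}w_k&=n_k^2,\\ F_k&=F_{k+1}-(\alpha_ku_{k+1}+n_k^3)w_k^\top/\|w_k\|^2,\end{aligned}\tag{2.3}$$
where
$$n_k^1=\frac{\gamma JN(x^k)}{\rho_k},\qquad n_k^2=\frac{N(x^{k+1})-N(\bar x^k)}{\rho_k},\qquad n_k^3=\frac{N(x^{k+1})}{\rho_k}.\tag{2.4}$$
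The *linearized iteration* is (2.3) with all $n_k^i=0$.

### 2.3. The upper bound

The classical argument of [4] quantifies the conclusion of [14, Thm. 5.11].

**Proposition 2.3 (Square-summable quotients).** *Under Assumption II, consider a nonterminating run that converges superlinearly to $0$ and eventually has $\tau_k=1$. Then $\sum q_k^2<\infty$ and $\|x^k\|^{1/k}=o(k^{-1/2})$.*

*Proof.* Let $\hat s_k=s_k/\|s_k\|$. The vectors $h_k=J^{-1}(y_k-Js_k)/\|s_k\|$ are $O(\|x^k\|)$, hence summable, and
$$F_{k+1}=F_k(I-\vartheta_k\hat s_k\hat s_k^\top)+\vartheta_kh_k\hat s_k^\top.$$
Therefore $(F_k)$ is bounded and
$$\|F_{k+1}\|_F^2\le\|F_k\|_F^2-(1-\bar\vartheta^2)\|F_k\hat s_k\|^2+O(\|h_k\|).$$
It follows that $\sum\|F_k\hat s_k\|^2<\infty$. If $\tau_k=1$, then $J^{-1}r^{k+1}=\|s_k\|(h_k-F_k\hat s_k)$. Since $s_k=O(\|x^k\|)$, we get $q_k=O(\|h_k\|+\|F_k\hat s_k\|)$, which proves the first claim. The arithmetic-geometric mean inequality gives $\limsup_k k\|x^k\|^{2/k}\le\sum_{i\ge k_0}q_i^2$ for every $k_0$, which proves the second. ∎

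## 3. The linearized iteration

In this section Assumption II holds and $T$ has two distinct nonzero eigenvalues. We work in $\mathcal L:=\operatorname{range}T$, on which $T$ is invertible and not a multiple of the identity.

Run backward, the linearized iteration is a smooth map with a manifold of fixed points. Its orbits drift slowly along this manifold, while their distance from it is multiplied at each step by a number $\lambda$. We will find a point where $\lambda=-1$ and where $\lambda+1$ vanishes to order $j$ along the drift.

### 3.1. The backward map

Let $\mu>0$ and $\ell\in\mathcal L$ be parameters, and put $K:=\mu T^{-1}$. Let $\mathcal M$ be the manifold of pairs $z=(v,G)$, where $v\in\mathcal L$ is a unit vector and $G:\mathcal L\to\mathcal L$ is linear with $G^\top v=0$. For $p\in\mathcal L$ define
$$\Lambda(z,p):=\big(v',(I-v'v'^\top)G\big)\in\mathcal M,\qquad v'=\frac{v+Gp}{\|v+Gp\|}.$$
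On the part of $\mathcal M\times\mathcal L$ where $\langle\ell,K\xi\rangle\ne0$, the *backward map* is
$$\Psi(z,\xi):=\big(\Lambda(z,\theta\xi),\ v-\theta K\xi\big),\qquad\theta=\theta(z,\xi):=\frac{\langle\ell,v\rangle}{\langle\ell,K\xi\rangle}.\tag{3.1}$$
Its second component lies in $\ell^\perp$. When $G$ maps $\ell^\perp$ bijectively onto $v^\perp$, define the matrix $F(z)$ by
$$F(z)v=0,\qquad F(z)Gh=Kh\quad(h\in\ell^\perp),$$
and extend it by zero on $\mathcal L^\perp$. Its range is $U:=\{u\in\mathcal L:\langle\ell,Tu\rangle=0\}$.

**Lemma 3.1 (Reversal).** *Suppose that $(z_{k-1},\xi_{k-1})=\Psi(z_k,\xi_k)$ for all $k\ge1$, and that each $F(z_k)$ is defined. Then*
$$F_{k+1}=F(z_k),\qquad u_{k+1}=\frac{K\xi_k}{\langle\ell,K\xi_k\rangle},\qquad\alpha_k=-\frac{\mu\langle\ell,v_k\rangle}{\langle\ell,K\xi_{k-1}\rangle}$$
*solve the linearized iteration for $k\ge1$.*

*Proof.* Since $\xi_{k-1}=v_k-\langle\ell,v_k\rangle u_{k+1}$, we have
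$$w_k=\alpha_ku_{k+1}-Tu_k=-\mu v_k/\langle\ell,K\xi_{k-1}\rangle.$$
So $F_{k+1}w_k=0$, and the last equation of (2.3) asks that $F(z_{k-1})$ equal $\tilde F:=F(z_k)-\theta_kK\xi_kv_k^\top$. As $\xi_k\in\ell^\perp$ and $G_k^\top v_k=0$, we have $\tilde F(v_k+\theta_kG_k\xi_k)=0$. This means $\tilde Fv_{k-1}=0$. Hence $\tilde FG_{k-1}h=\tilde FG_kh=Kh$ for $h\in\ell^\perp$, as required. ∎

Let $\Sigma:=\{z\in\mathcal M:\langle\ell,v\rangle=0\}$, and define the following functions of $z$:
$$b:=Gv,\qquad c:=Gv+2Kv,\qquad\delta:=\frac{\langle\ell,c\rangle}{\langle\ell,Kv\rangle},\qquad\lambda:=-1+\delta,$$
$$E:=(b,\,-vb^\top G),\qquad X:=\big(Gc,\ -(bb^\top+v(Gc)^\top)G\big).\tag{3.2}$$
For $z\in\Sigma$ with $\langle\ell,Kv\rangle\neq0$, the point $(z,v)$ is fixed by $\Psi$. The derivative there is
$$(\dot z,\dot\xi)\mapsto(\dot z+\dot\theta E,\ \dot v-\dot\theta Kv),\qquad\dot\theta=\langle\ell,\dot v\rangle/\langle\ell,Kv\rangle.\tag{3.3}$$
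It vanishes on the $\xi$-directions. Its $z$-block is the identity on the tangent space of $\Sigma$ and multiplies $E$ by $\lambda$.

### 3.2. A degenerate fixed point

The vector field $X$ will describe the drift. It does not involve $\ell$, so we can choose $\ell$ after choosing an integral curve.

**Lemma 3.2 (Prescribed order of contact).** *Let $j\ge0$ be an integer with $2j+2\le m$, and let $\varepsilon>0$. There are $\mu$, $\ell$ and $z_\star=(v_\star,G_\star)\in\Sigma$ such that $\langle\ell,Kv_\star\rangle<0$, and $F(z_\star)$ is defined and has norm below $\varepsilon$. Moreover, along the integral curve $\hat z(t)$ of $X$ starting at $z_\star$,*
$$\langle\ell,v(t)\rangle=O(t^{j+1}),\qquad\langle\ell,c(t)\rangle=t^j/j!+O(t^{j+1}).\tag{3.4}$$

*Proof.* Put $d=2j+2$. Some unit vector $e_1\in\mathcal L$ is not an eigenvector of $T^{-1}$. Complete it to an orthonormal basis $e_1,\dots,e_m$ with $\langle e_d,T^{-1}e_1\rangle<0$. Set $v_\star=e_1$ and
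$$G_\star e_i=e_{i+1}\quad(i<d),\qquad G_\star e_d=0,\qquad G_\star e_i=e_i\quad(i>d).$$
The $d$ vectors
$$v(0),\ c(0),\ \dot v(0),\ \dot c(0),\ \dots,\ v^{(j)}(0),\ c^{(j)}(0)\tag{3.5}$$
depend polynomially on $\mu$.

For $\mu=0$ we have $c=Gv$ and $\dot v=G^2v$, and the range of $\dot G$ lies in $\operatorname{span}\{v,Gv\}$. By the product rule, the derivative of $G^iv$ is $G^{i+2}v$ plus a combination of $v,\dots,G^iv$ with smooth coefficients. By induction, the $i$-th vector in (3.5) lies in $e_i+\operatorname{span}\{e_1,\dots,e_{i-1}\}$.

For small $\mu$, the vectors (3.5) and $e_{d+1},\dots,e_m$ therefore form a basis. Let $\ell$ have inner product $1$ with $c^{(j)}(0)$ and $0$ with the other basis vectors. This gives (3.4), and $\ell\to e_d$ as $\mu\to0$. In particular $\langle\ell,Kv_\star\rangle<0$ for small $\mu>0$. Since $G_\star$ maps $e_d^\perp$ isometrically onto $e_1^\perp$, the matrix $F(z_\star)$ is defined and is $O(\mu)$. ∎

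### 3.3. Slow solutions

Fix these data with $j\ge1$, so that $\lambda(z_\star)=-1$. We use the center manifold theorem for maps [11, Thm. 2.1], which does not require invertibility. It applies to a fixed point of a smooth map whose derivative has spectrum in the closed unit disc. For each finite $r$, it gives a locally invariant $C^r$ manifold through the point, tangent to the generalized eigenspace of the eigenvalues of modulus one.

Take $r$ large. By (3.3), the center manifold of $\Psi$ at $(z_\star,v_\star)$ is a graph $\xi=\chi(z)$. Write
$$\theta(z):=\theta(z,\chi(z)),\qquad\psi(z):=\Lambda(z,\theta(z)\chi(z)).$$
Invariance means that
$$\chi(\psi(z))=v-\theta(z)K\chi(z).\tag{3.6}$$
The map $\psi$ is a local diffeomorphism that fixes $\Sigma$ pointwise, and $\chi(z)=v$ on $\Sigma$.

**Lemma 3.3 (Normal form).** *Near $z_\star$ there are coordinates $(\zeta,\eta)\in\Sigma\times\mathbb R$, with $\eta=\theta+O(\theta^2)$, such that in a chart of $\Sigma$*
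$$\psi(\zeta,\eta)=\big(\zeta+\eta^2Y(\zeta)+O(\eta^4),\ \lambda(\zeta)\eta+O(\eta^3)\big).\tag{3.7}$$
*Here $Y$ is a $C^1$ vector field. Its integral curve $\zeta(t)$ starting at $z_\star$ satisfies*
$$\lambda(\zeta(t))^2=1+\kappa t^j+O(t^{j+1})\quad\text{for some }\kappa>0.\tag{3.8}$$

*Proof.* See Appendix A. ∎

**Lemma 3.4 (A slow orbit).** *There is a sequence $z_k\to z_\star$ with $z_{k-1}=\psi(z_k)$ and $|\theta(z_k)|\sim Ck^{-1/2-1/(2j)}$ for some $C>0$.*

*Proof.* See Appendix A. ∎

**Proposition 3.5 (Slow linearized solutions).** *Let $j$ be an integer with $0\le j\le m/2-1$, and let $\varepsilon>0$. There are $\ell\in\mathcal L$ and a solution $(\alpha_k,u_k,F_k)\to(0,u_\star,F_\star)$ of the linearized iteration such that:*

1. *$u_k\in U$, $\langle\ell,u_k\rangle=1$ and $\operatorname{range}F_k\subseteq U$;*
2. *$\ker F_\star\cap\mathcal L=\mathbb R\,Tu_\star$ and $\|F_\star\|<\varepsilon$;*
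3. *$|\alpha_k|\sim Ck^{-1/2-1/(2j)}$ with $C>0$ if $j\ge1$, while $|\alpha_{k+1}/\alpha_k|$ has a limit in $(0,1)$ if $j=0$.*

*Proof.* Apply Lemma 3.1 to a sequence converging to $(z_\star,v_\star)$. Then 1 and 2 hold, and $\alpha_k\sim-\mu\theta_k$. For $j\ge1$, use the sequence $(z_k,\chi(z_k))$ from Lemma 3.4.

For $j=0$, Lemma 3.2 gives $\lambda(z_\star)<-1$. By (3.1), $\theta\circ\Psi=\tilde\lambda\theta$ for a continuous $\tilde\lambda$ that equals $\lambda(z_\star)$ at the fixed point. Also, $(z',\xi')=\Psi(z,\xi)$ satisfies $\|z'-z\|+\|\xi'-v'\|=O(|\theta|)$. Consider the set
$$\Omega=\{(z,\xi):\|z-z_\star\|+\|\xi-v\|\le M|\theta|\}.$$
For $M$ large it contains points with arbitrarily small $\theta\ne0$. For $\bar\theta$ small, $\Psi$ maps $\Omega\cap\{|\theta|\le\bar\theta\}$ into $\Omega$.

Iterate such points as long as $|\theta|\le\bar\theta$, and number each orbit backward from its last point. At the last points $|\theta|$ is bounded away from zero, and the lengths of the orbits tend to infinity. A diagonal subsequence yields an infinite sequence in $\Omega$ as in Lemma 3.1, with $\theta_k\ne0$ decaying geometrically. It converges to the fixed point, so $\theta_{k+1}/\theta_k\to1/\lambda(z_\star)$. ∎

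## 4. Lower bounds for ZeroFPR

### 4.1. Slow runs on a given problem

Along a superlinear run, the terms (2.4) decay faster than any geometric sequence. This allows us to restore them without changing the rate.

**Lemma 4.1 (Shadowing).** *Let $(\alpha_k^\circ,u_k^\circ,F_k^\circ)$ be as in Proposition 3.5. Then (2.3)–(2.4) has a solution, defined for all large $k$, with $\alpha_k\sim\alpha_k^\circ$, $u_k\to u_\star$ and $F_k\to F_\star$.*

*Proof.* See Appendix B. ∎

**Theorem 4.2 (Lower bound).** *Suppose that Assumption II holds and that $T$ has rank $m$ and at least two distinct nonzero eigenvalues. Let $j$ be an integer with $0\le j\le m/2-1$, and let $\varepsilon>0$. There are $x^0$ and $H_0$ from which ZeroFPR with Broyden directions converges to $x^\star$ without terminating, and*
$$\tau_k=\vartheta_k=1,\qquad\max\{\|x^k-x^\star\|,\ \|H_k-J^{-1}\|,\ q_k\}\le\varepsilon\qquad\text{for all }k.$$
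*Moreover:*

1. *if $j\ge1$, then $q_k\sim Ck^{-\frac12-\frac1{2j}}$ for some $C>0$, and so*
$$\|x^k-x^\star\|=k^{-\left(\frac12+\frac1{2j}+o(1)\right)k};$$
2. *if $j=0$, then $q_{k+1}/q_k$ has a limit in $(0,1)$, and so $\|x^k-x^\star\|=e^{-\Theta(k^2)}$.*

*Proof.* Apply Proposition 3.5 with $\|F_\star\|$ small, and then Lemma 4.1. For large $k$ we obtain a pure orbit with $\|H_k-J^{-1}\|\le\varepsilon$ and
$$q_k=|\alpha_k|\,\|u_{k+1}\|/\|u_k\|\sim|\alpha_k^\circ|\to0.$$
Since $J$ is nonsingular and $w_k\to-Tu_\star\ne0$, both $\|r^k\|$ and $\|s_k\|$ are of exact order $\|x^k\|$. Also, $\bar x^k$ tends to the local minimum $0$. The conditions of Lemma 2.2 thus hold for all large $k$. Discard the earlier iterations. ∎

**Corollary 4.3 (Worst-case exponent).** *Under the hypotheses of Theorem 4.2, with $m\ge4$,*
$$\frac12\ \le\ \inf\ \liminf_{k\to\infty}\frac{\log(1/\|x^k-x^\star\|)}{k\log k}\ \le\ \frac12+\frac1{2\lfloor m/2\rfloor-2},$$
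*where the infimum is over the runs in Proposition 2.3.*

*Proof.* Combine Proposition 2.3 with Theorem 4.2 for $j=\lfloor m/2\rfloor-1$. ∎

**Remark 4.4 (The eigenvalue condition cannot be dropped).** Suppose that $R_\gamma$ is linear and $T=aI$ with $a\ne0$. Along a pure orbit, the vectors $a^{-k}x^k$ are the iterates of Broyden's method, with the same matrices. They vanish within $2n$ steps [5]. So, for $g=0$ and $f$ a strongly convex quadratic, ZeroFPR terminates from all data near $(x^\star,J^{-1})$ if and only if $\nabla^2f$ is a multiple of the identity.

### 4.2. Initialization with the identity

In this subsection $g=0$. The parameters $\gamma,\beta,\bar\vartheta\in(0,1)$ and $0<\sigma<\gamma(1-\gamma)/2$ are fixed. They are admissible whenever $L_f$ is close enough to $1$.

**Theorem 4.5 (Slow runs with $H_0=I$).** *Let $n\ge4$ be even and let $\varepsilon\in(0,1)$. There are a point $x^0$ and a function $f\in C^\infty(\mathbb R^n)$, quadratic near its minimizer and with $\|\nabla^2f-I\|\le\varepsilon$ everywhere, for which the run from $(x^0,I)$ has $\tau_k=\vartheta_k=1$ for all $k$ and*
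$$q_k\sim Ck^{-\frac12-\frac1{n-2}},\qquad C>0.$$

*Proof.* We prepend finitely many steps to a slow run on a quadratic.

*Reaching a prescribed matrix.* Put $a=1-\gamma$. Choose coordinate vectors $u_0,\dots,u_M$ so that every ordered pair of coordinate vectors occurs at least twice as $(u_k,u_{k+1})$. Define
$$\Xi(\alpha;T):=\sum_{k<M}\frac{\alpha_ku_{k+1}(\alpha_ku_{k+1}-Tu_k)^\top}{\|\alpha_ku_{k+1}-Tu_k\|^2}.$$
At $(0;aI)$ its derivative in $\alpha_k$ is $-u_{k+1}u_k^\top/a$. So $\Xi$ is a submersion in $\alpha$, and remains one if any single $\alpha_k$ is frozen.

Given a small $\varepsilon_1>0$, there is therefore $\varepsilon_2\in(0,\varepsilon_1)$ with the following property. If $\|T-aI\|$ and $\|D\|$ are at most $\varepsilon_2$, the solutions of $\Xi(\alpha;T)=D$ with $\|\alpha\|_\infty<\varepsilon_1$ form a nonempty manifold on which each $\alpha_k$ has nonzero differential. In particular, some solution has all $\alpha_k\ne0$.

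*The iterates.* Take a nonscalar symmetric $A$ near $I$, and put $J=A$ and $T=I-\gamma A$. Apply Theorem 4.2 to $\frac12\langle x,Ax\rangle$ with $j=n/2-1$, and number the resulting run $(x^k,F_k)_{k\ge M+1}$. Put $x^M=\rho_Mu_M$ and $s_M=x^{M+1}-Tx^M$. If $A-I$, $1/\rho_M$ and the tolerance in Theorem 4.2 are small enough, then
$$D:=F_{M+1}-(A^{-1}-I)-x^{M+1}s_M^\top/\|s_M\|^2$$
has norm at most $\varepsilon_2$.

Solve $\Xi(\alpha;T)=D$ as above. For $k<M$ put $\rho_k=\rho_{k+1}/\alpha_k$, $x^k=\rho_ku_k$ and $s_k=x^{k+1}-Tx^k$. The recursion
$$F_0=A^{-1}-I,\qquad F_{k+1}=F_k+x^{k+1}s_k^\top/\|s_k\|^2$$
starts from $B_0=I$ and reaches the prescribed $F_{M+1}$. All $q_k$ and $\|F_k\|$ are $O(\varepsilon_1)$.

*The function.* Let $\omega$ be a smooth function supported in the unit ball and equal to $1$ near $0$. With $\varrho=\min\{a,\gamma\}/4$ and $p_k=-A(F_ks_k+x^{k+1})$, define
$$f(x):=\tfrac12\langle x,Ax\rangle+\sum_{k\le M}\langle p_k,x-Tx^k\rangle\ \omega\Big(\frac{x-Tx^k}{\varrho\|x^k\|}\Big).$$
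For small $\varepsilon_1$, the $k$-th term is supported in the shell $\frac a2\|x^k\|<\|x\|<\|x^k\|$. These shells are disjoint. They contain no $x^i$, and no $Tx^i$ with $i>M$.

Hence $\nabla f(x^k)=Ax^k$, $\bar x^k=Tx^k$ and $\nabla f(\bar x^k)=-A(I+F_k)s_k$ for all $k$. The sequence is thus a pure orbit for $f$. Since $p_k=O(\varepsilon_1\|x^k\|)$, we have $\|\nabla^2f-I\|=O(\varepsilon_1)$ uniformly. For small $\varepsilon_1$, Lemma 2.2 completes the proof. ∎

The loss of Gay's theorem is not confined to special starting points.

**Proposition 4.6 (R-order one in the plane).** *There is $\varepsilon>0$ with the following property. Let $f(x)=\frac12(\lambda_1x_1^2+\lambda_2x_2^2)$ with $1-\varepsilon<\lambda_2<\lambda_1<1$, and let $H_0=I$. From every $x^0$ off the coordinate axes, the run does not terminate and $q_{k+1}/q_k$ has a limit in $(0,1)$.*

*Proof.* Pure steps read
$$s_k=-(I+F_k)^{-1}Tx^k,\qquad x^{k+1}=-F_ks_k,\qquad F_{k+1}=F_k\big(I-s_ks_k^\top/\|s_k\|^2\big).$$
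Thus $\|F_k\|\le\|F_0\|=O(\varepsilon)$, and the conditions of Lemma 2.2 hold for small $\varepsilon$. We have $F_0=\operatorname{diag}(f_1,f_2)$ and $T=\operatorname{diag}(t_1,t_2)$ with $0<f_1<f_2$ and $0<t_1<t_2$. Put $\kappa=t_2f_2/(t_1f_1)>1$.

After a reflection, $s_0$ is parallel to $(1,m_0)$ with $m_0>0$. Then $F_1=u\nu^\top$, where $\nu$ is the unit vector along $(-m_0,1)$ and $u=F_0\nu$. With $h=(1,\kappa m_0)$, the step $s_1$ is parallel to
$$h-\frac{\langle\nu,h\rangle}{1+\langle\nu,u\rangle}\,u.$$
This vector has positive first coordinate and positive inner product with $\nu$, so its slope $m_1$ exceeds $m_0$. Therefore $x^2$ is a nonzero multiple of $u$. Also $F_k=uz_k^\top$ for $k\ge2$, where $z_2$ is a positive multiple of $(-m_1,1)$.

Let $e$ and $e'$ be the unit vectors along $(-m_0,\kappa)$ and $(\kappa,m_0)$. Then $e$ is parallel to $Tu$, and $\langle u,e'\rangle<0$ because $f_2<\kappa f_1$. Define
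$$a_k=\langle u,e'\rangle\langle z_k,e\rangle,\qquad b_k=\langle u,e'\rangle\langle z_k,e'\rangle.$$
The form of $z_2$ gives $a_2\ne0$ and $b_2>0$. If $x^k$ is a nonzero multiple of $u$, then
$$x^{k+1}=\frac{\langle z_k,Tu\rangle}{1+\langle z_k,u\rangle}\,x^k,$$
and $s_k$ is parallel to $(1+b_k)e-a_ke'$. With $D_k=(1+b_k)^2+a_k^2$, the update becomes
$$a_{k+1}=a_k\Big(1-\frac{1+b_k}{D_k}\Big),\qquad b_{k+1}=b_k+\frac{a_k^2}{D_k}.$$
By induction $a_k\ne0$ and $b_k>0$. Since $(z_k)$ is bounded, $b_k$ increases to some $b_\infty>0$ and $a_k\to0$. Hence $q_k\sim C|a_k|$ and $q_{k+1}/q_k\to b_\infty/(1+b_\infty)$. ∎

Without the forward-backward step, Broyden's method solves each of these problems in at most four iterations.

## 5. Conclusions

The superlinear convergence of ZeroFPR with Broyden directions can be sharpened to $(o(1)/\sqrt k)^k$, but to no better exponent valid in all dimensions. The obstruction is present on every problem satisfying Assumption II whose linearized forward-backward operator has large rank and is nonscalar on its range. Additional convexity, smoothness or good conditioning therefore cannot remove it.

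Two questions remain open. Corollary 4.3 leaves a gap of at most $1/(m-3)$ in the exponent for fixed $m$. We also do not know the rate from typical initial data in more than two variables.

## Appendix A. Proofs of Section 3

### Proof of Lemma 3.3

*Coordinates.* Start from coordinates $(\zeta,\eta)$ with $\eta=\theta$ and with $\zeta$ the identity on $\Sigma$. Since $\psi$ fixes $\Sigma$, it has the form
$$\big(\zeta+A_1\eta+A_2\eta^2+A_3\eta^3+O(\eta^4),\ \lambda\eta+\lambda_2\eta^2+O(\eta^3)\big),$$
with coefficients depending on $\zeta$. Substitute successively
$$\zeta\leftarrow\zeta+\frac{A_1\eta}{1-\lambda},\qquad\eta\leftarrow\eta+\frac{\lambda_2\eta^2}{\lambda-\lambda^2},\qquad\zeta\leftarrow\zeta+\frac{A_3\eta^3}{1-\lambda^3},$$
each time with the current coefficients. The denominators are nonzero because $\lambda$ is near $-1$. These substitutions remove $A_1$, $\lambda_2$ and $A_3$ at the cost of finitely many derivatives, and give (3.7).

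*The drift.* Fix $\zeta=(v,G)\in\Sigma$, and evaluate $b,c,\delta,\lambda,E,X,Y$ there. Let $z_0$ have coordinates $(\zeta,\eta)$, and put $z_i=\psi^i(z_0)$ for $-1\le i\le2$. We compute $z_2-z_0$ in two ways. Write $\mathcal R$ for any term that is $O(|\delta|\eta^2+|\eta|^3)$ uniformly in $\zeta$.

The $\eta$-direction at $\zeta$ is the eigenvector for $\lambda$ on which $d\theta=1$. Since $d\theta(E)=\lambda-1$,
$$z_i=\zeta+\frac{\lambda^i\eta}{\lambda-1}E+O(\eta^2),\qquad\theta(z_i)=\lambda^i\eta+O(\eta^2).\tag{A.1}$$
By (3.7), $z_2$ has coordinates $(\zeta+(1+\lambda^2)\eta^2Y,\ \lambda^2\eta)+O(\eta^3)$. Hence
$$z_2-z_0=\delta\eta E+2\eta^2Y+\mathcal R.\tag{A.2}$$

For the second computation, (3.6) and (A.1) give, for $i=0,1$,
$$\chi(z_i)=v+\lambda^{i-1}\eta\Big(\frac b{\lambda-1}-Kv\Big)+O(\eta^2).$$
So $p_i:=\theta(z_i)\chi(z_i)=\theta(z_i)v+\frac12\eta^2c+\mathcal R$, and
$$p_0+p_1=av+\eta^2c+\mathcal R,\qquad a:=\theta(z_0)+\theta(z_1)=O(|\delta\eta|+\eta^2).\tag{A.3}$$

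For any $z=(v,G)$, the derivative of $\Lambda(z,\cdot)$ at $0$ is $D_zp=(Gp,-v(Gp)^\top G)$. Let $h=Gp$ and $(v',G')=\Lambda(z,p)$. Then
$$v'=\frac{v+h}{\sqrt{1+\|h\|^2}},\qquad G'p=\frac{h-\|h\|^2v}{1+\|h\|^2}.$$
Thus $v'-G'p$, once normalized, equals $v+O(\|p\|^3)$. It follows that
$$\Lambda(\Lambda(z,p),-p)=z-(0,hh^\top G)+O(\|p\|^3).$$
Expanding in $p+p'$ gives
$$\Lambda(\Lambda(z,p),p')=z+D_z(p+p')-(0,hh^\top G)+O\big(\|p\|^3+\|p+p'\|(\|p\|+\|p'\|)\big).$$
Insert $z_0,p_0,p_1$ and use (A.3) and (3.2) to obtain
$$z_2-z_0=aE+\eta^2X+\mathcal R.\tag{A.4}$$

Project (A.2) and (A.4) along $E$ onto $\{\dot z:\langle\ell,\dot v\rangle=0\}$, which contains $Y$. Divide by $\eta^2$ and let $\eta\to0$. The result is
$$2Y=\tilde X+O(|\delta|)\ \text{ on }\Sigma,\qquad\tilde X:=X-\frac{\langle\ell,Gc\rangle}{\langle\ell,b\rangle}E.$$
The field $\tilde X$ is smooth near $z_\star$, since at that point $\langle\ell,b\rangle=-2\langle\ell,Kv_\star\rangle\ne0$.

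*The multiplier.* Along the analytic curve $\hat z(t)$, (3.4) gives $\delta=O(t^j)$ and $\langle\ell,Gc\rangle=\frac d{dt}\langle\ell,v\rangle=O(t^j)$. Therefore
$$\tfrac d{dt}\big(\zeta(2t)-\hat z(t)\big)=O\big(\|\zeta(2t)-\hat z(t)\|+|t|^j\big).$$
By Gronwall's inequality, $\zeta(2t)-\hat z(t)=O(t^{j+1})$. Using (3.4) again,
$$\lambda(\zeta(2t))=-1+\frac{t^j}{j!\,\langle\ell,Kv_\star\rangle}+O(t^{j+1}).$$
As $\langle\ell,Kv_\star\rangle<0$, this proves (3.8). ∎

### Proof of Lemma 3.4

Add a variable $t>0$ to (3.7), updated by $t'=t+\eta^2$. With $\kappa'=\kappa/(j+1)$, define
$$\Omega:=\big\{(t,\zeta,\eta):\ \|\zeta-\zeta(t)\|\le t^{j+1},\ \ |\eta^2-\kappa't^{j+1}|\le t^{j+3/2}\big\}.$$
Take a point of $\Omega$ with $t$ small, so that $\eta^2=O(t^{j+1})$. By (3.7) and (3.8), its image satisfies
$$\zeta'-\zeta(t')=\zeta-\zeta(t)+O(\eta^2t^{j+1}),\qquad\eta'^2=\eta^2+\kappa t^j\eta^2+O(\eta^2t^{j+1}).$$
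Since $j\ge1$, we also have $\kappa't'^{\,j+1}=\kappa't^{j+1}+\kappa t^j\eta^2+O(\eta^2t^{j+1})$.

Both left-hand sides in the definition of $\Omega$ thus grow by at most $O(\eta^2t^{j+1})$. The right-hand sides grow by at least $\eta^2t^j$ and $\eta^2t^{j+1/2}$, respectively. For some $\bar t>0$, the set $\Omega\cap\{t\le\bar t\}$ is therefore mapped into $\Omega$, and on it
$$t+\tfrac12\kappa't^{j+1}\le t'\le2t.$$

Start in $\Omega$ with $t$ arbitrarily small and iterate as long as $t\le\bar t$. These orbits are finite, and their lengths tend to infinity. Number each one backward from its last point. Its $k$-th point then lies in the compact set $\Omega\cap\{2^{-k-1}\bar t\le t\le\bar t\}$.

A diagonal subsequence yields an infinite sequence in $\Omega$ in which point $k$ maps to point $k-1$. It satisfies $t_{k-1}-t_k=\eta_k^2\ge\frac12\kappa't_k^{j+1}$. Hence $t_k\downarrow0$, and the corresponding points $z_k$ converge to $z_\star$. Finally $\eta_k^2\sim\kappa't_k^{j+1}$ gives $t_k^{-j}-t_{k-1}^{-j}\to j\kappa'$. Thus
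$$\theta(z_k)^2\sim\eta_k^2\sim\kappa'(j\kappa'k)^{-1-1/j}.\qquad∎$$

## Appendix B. Proof of Lemma 4.1

Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections of $\mathbb R^n$ onto $U$ and $U^\perp$. We look for
$$u_k=\hat u_k+\nu_k,\qquad F_k=V_k+W_k,$$
where $\hat u_k\in U$, $\langle\ell,\hat u_k\rangle=1$, $\nu_k\in U^\perp$, $V_k=\Pi F_k$ and $W_k=\Pi^\perp F_k$. Put $P_k=(\alpha_k,\hat u_k,V_k)$ and $n_k=(n_k^1,n_k^2,n_k^3)$. The reference solution has $P_k=P_k^\circ$ and $\nu_k=0$, $W_k=0$, $n_k=0$.

*Components in $U$.* With $w_k$ as in (2.3), the equation $V_{k+1}w_k=\Pi n_k^2$ is a square affine system of size $m-1$ in $(\alpha_k,\hat u_k)$. At the limit, its homogeneous form is
$$F_\star(\alpha u_\star-Th)=0,\qquad h\in U,\quad\langle\ell,h\rangle=0.$$
By Proposition 3.5, this forces $\alpha u_\star-Th\in\mathbb RTu_\star$. Taking the inner product with $\ell$ gives $\alpha=0$. Then $h\in\mathbb Ru_\star$, so $h=0$.

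The system is thus nonsingular near the limit, where also $w_k$ is close to $-Tu_\star\ne0$. Solving it and computing $V_k$ puts the $U$-components of (2.3) in the form
$$P_k=\Theta(P_{k+1},\nu_k,\nu_{k+1},n_k).\tag{B.1}$$
The map $\Theta$ is smooth near the limit, and $P_k^\circ=\Theta(P_{k+1}^\circ,0,0,0)$ for large $k$.

*Components in $U^\perp$.* Define
$$h_k:=\frac{\|w_k\|^2}{\langle w_k,w_{k-1}\rangle}\big(W_{k+1}w_{k-1}-\Pi^\perp n_{k-1}^2\big),$$
and consider
$$W_k=W_{k+1}-\frac{h_kw_k^\top}{\|w_k\|^2},\qquad\nu_{k+1}=\frac{h_k-\Pi^\perp n_k^3}{\alpha_k}.\tag{B.2}$$
These equations give the $U^\perp$-component of the last line of (2.3), together with $W_kw_{k-1}=\Pi^\perp n_{k-1}^2$. It therefore suffices to solve (B.1) and (B.2) for all large $k$.

*A fixed point.* Choose $a\in(0,1)$ with $|\alpha_k^\circ|\ge a^k$ for large $k$. For $\omega\in(0,a)$ and $k_0\in\mathbb N$, let $\mathcal C$ be the set of sequences $(P_k,\nu_k,W_k)_{k\ge k_0}$ with
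$$\|P_k-P_k^\circ\|\le\omega^k,\qquad\|\nu_k\|\le\omega^{2k},\qquad\|W_k\|\le\omega^{3k}.$$
It is convex, and compact in the product topology. For a sequence in $\mathcal C$, set $\rho_{k_0}=\omega^{4k_0}$, $\rho_{k+1}=\alpha_k\rho_k$ and $x^k=\rho_ku_k$. Compute $n_k$ from (2.4) and $w_k$ from (2.3).

If $k_0$ is large, depending on $\omega$, then $a^k/2\le|\alpha_k|\le\omega^4$. Hence $0<|\rho_k|\le\omega^{4k}$ and $n_k=O(\omega^{4k})$, and all $w_k$ are close to $-Tu_\star$.

Map the sequence to the one given by the right-hand sides of (B.1) for $k\ge k_0$ and of (B.2) for $k>k_0$. Set the remaining entries $W_{k_0}$, $\nu_{k_0}$ and $\nu_{k_0+1}$ to zero. Each new entry depends continuously on finitely many old ones, so this map is continuous. With a constant $C$ independent of $\omega$, the new entries satisfy
$$\begin{aligned}\|P_k-P_k^\circ\|&\le C(\omega^{k+1}+\omega^{2k}),\\ \|W_k\|&\le C(\omega^{3k+3}+\omega^{4k-4}),\\ \|\nu_{k+1}\|&\le Ca^{-k}(\omega^{3k+3}+\omega^{4k-4}).\end{aligned}$$
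Fix $\omega<\min\{a,1/(2C)\}$ and then take $k_0$ large. The map sends $\mathcal C$ into itself, so it has a fixed point by the Schauder–Tychonoff theorem. This fixed point solves (2.3)–(2.4) for $k>k_0$. The bounds defining $\mathcal C$, with $\omega<a$, give $\alpha_k\sim\alpha_k^\circ$, $u_k\to u_\star$ and $F_k\to F_\star$. ∎
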